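# A Note on Reversing Unbounded Instances of the Online Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A negative cycle stays negative when every arc of a network is reversed. This note asks whether unbounded instances of the online shortest path problem have the same symmetry. We write arc costs as positive means plus independent, nonconstant, integrable noise, and compare the noise levels at which a network and its reverse become unbounded. When all arcs share one noise distribution, we determine the largest ratio of these levels on networks with $m$ arcs, for every such distribution and up to absolute constant factors. It has order $\log m$ for finitely supported noise, $\sqrt{\log m}$ for normal noise, and $m^{1/\alpha}$ for Pareto noise of index $\alpha>1$. When degrees are limited instead of size, we find the worst-case ratio exactly. Once degree three is allowed, it equals 1 only in the Gumbel (logit) case. Whenever it is finite, an eigenvalue test has the best worst-case accuracy among all tests that ignore the direction of travel.

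**Keywords:** online routing; recourse; negative arc costs; arc reversal; entropy; recursive logit

## 1 Introduction

In the online shortest path (OSP) problem with reset, a traveler arriving at a node sees freshly drawn costs on its outgoing arcs and then picks one. If costs can be negative, the traveler may profit from cycling forever. Provan [11] observed that neither the possibility of a negative cycle nor the presence of a cycle with negative expected cost identifies these unbounded instances. Boyles and Rambha [4] showed that, for finitely supported costs, an instance is unbounded exactly when some policy has a recurrent class with negative average cost.

Such a class takes the place of the negative cycle, so it is natural to ask whether it survives when all arcs are reversed and keep their cost distributions. Both of Provan's criteria give one verdict for a network and its reverse, as does any criterion that sees only the node sets of the cycles and the joint distribution of their costs. The effect of reversal therefore limits the accuracy of all such criteria.

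The destination plays no part in the condition of [4], so we omit it. Let $G=(N,A)$ be strongly connected and not a single cycle, and let $FS(i)$ and $RS(i)$ be the sets of arcs leaving and entering node $i$. The cost of arc $e$ is

$$\tilde c_e=\mu_e+\sigma\xi_e ,$$

where $\mu_e>0$ and the noise terms $\xi_e$ are independent, nonconstant, integrable, and have mean zero. (Node potentials make the means positive whenever all cycles have positive expected cost.) We allow continuous distributions and use the condition of [4] as the definition of unboundedness. Policies may randomize, which makes no difference for finitely supported costs.

We will see that the instance is unbounded exactly when the noise level $\sigma$ exceeds a threshold $\sigma^*$. Let $\sigma^*_{\rm rev}$ be the threshold of the reversed network. The two can differ even with identically distributed costs. Appendix A gives a network whose eight arcs each cost $-5$ or $9$ with equal probability, and which is unbounded in one direction only.

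The closest earlier work concerns route choice. When the $-\xi_e$ have a common Gumbel distribution, the model is Markovian logit assignment [1], also called recursive logit [5]. Finiteness of the labels is then governed by a spectral radius, which reversal does not change; see also [8]. Baillon and Cominetti [3] and Yao and Zhang [13] treat more general choice models. At a single node, Yellott [14] characterized the Gumbel distribution by logit choice among three alternatives, and Shannon entropy is known to be singled out by associativity of the entropy-smoothed minimum [9]. We know of no earlier bound on the effect of reversal outside the logit case.

This note determines how large $\sigma^*_{\rm rev}/\sigma^*$ can be. The main result, Proposition 4, gives the answer within absolute constants for networks of a given size with any common noise distribution. For networks of a given maximum degree, Proposition 5 gives the exact answer and allows different distributions on different arcs. We then identify the distributions for which reversal has no effect, obtain a closed form for exponential noise, and find the leading constant for bounded noise.

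## 2 Characterizing the threshold

We first measure what a traveler can save at one node. Suppose its outgoing arcs have noise terms $\xi_1,\dots,\xi_d$. A *rule* selects an index $J$ using these values and independent randomization. For a probability vector $p$, define the *saving*

$$S(p)=\sup\{-\mathbb E\,\xi_J:\ \mathbb P(J=j)=p_j\text{ for all }j\}.$$

This is the generalized entropy of discrete choice theory [6]. Ignoring the noise shows that $S\ge0$, and mixing rules shows that $S$ is concave. Zero entries of $p$ may be dropped, and $S(p)=0$ if only one entry remains. With $V(w)=\mathbb E\max_j(w_j-\xi_j)$, we have

$$V(w)=\sup_p\{S(p)+w\cdot p\},\qquad S(p)=\min_w\{V(w)-w\cdot p\}\quad\text{for }p>0. \tag{1}$$

The first identity is immediate. The second follows by taking $-w$ to be a supergradient of $S$ at $p$.

If $\xi_j$ has distribution function $F_j$, put $Q_j(u)=-\int_0^uF_j^{-1}(t)\,dt$. This is the largest value of $-\mathbb E[\xi_j\mathbf 1_{\mathcal E}]$ over (randomized) events $\mathcal E$ of probability $u$. It is concave, zero at $0$ and $1$, and positive in between. The upper bound below is the usual bound from marginal distributions [10], and the lower bound adapts the contention resolution argument used for prophet inequalities.

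**Proposition 1.** *For every probability vector $p$, $\ \frac13\sum_jQ_j(p_j)\le S(p)\le\sum_jQ_j(p_j)$.*

*Proof.* The upper bound follows by considering the events $\{J=j\}$. For the lower bound, assume $p>0$ and $d\ge2$, and let $w$ attain the minimum in (1). After shifting and relabeling, $0=w_1\ge w_2\ge\dots\ge w_d$. Let $\mathcal E_j$ attain $Q_j(p_j)$ and depend only on $\xi_j$ and its own randomization.

Selecting arc 1 on $\mathcal E_1$ and arc 2 otherwise gives

$$V(w)\ge Q_1(p_1)+(1-p_1)w_2\ge Q_1(p_1)+w\cdot p.$$

Next let $U=\{j\ne1:Q_j(p_j)+p_jw_j>0\}$. Select uniformly among the $j\in U$ for which $\mathcal E_j$ occurs, and select arc 1 if there are none. Given $\mathcal E_j$, the number of competitors of $j$ is independent of $\xi_j$ and has mean at most 1. By Jensen's inequality, $j$ is then selected with probability at least $1/2$. Arc 1 contributes zero in expectation. Since $w\le0$,

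$$V(w)\ge\tfrac12\sum_{j\in U}\big(Q_j(p_j)+p_jw_j\big)\ge\tfrac12\sum_{j\ne1}Q_j(p_j)+w\cdot p.$$

Average the two inequalities with weights $1/3$ and $2/3$. ■

Extend $S$ to nonnegative vectors by positive homogeneity. The extension is concave and superadditive. For $x\in\mathbb R_+^A$, define

$$\Gamma(x)=\sum_{i\in N}S\big((x_e)_{e\in FS(i)}\big),\qquad \Gamma_{\rm rev}(x)=\sum_{i\in N}S\big((x_e)_{e\in RS(i)}\big),$$

where each term uses the noise distributions of the arcs involved. Circulations are always nonnegative, and $x_i$ denotes the flow through node $i$.

**Proposition 2.** *The instance is unbounded if and only if $\sigma>\sigma^*$, where*

$$1/\sigma^*=\sup\{\Gamma(x)/(\mu\cdot x):x\text{ is a nonzero circulation}\}\in(0,\infty).$$

*The same formula with $\Gamma_{\rm rev}$ gives $\sigma^*_{\rm rev}$.*

*Proof.* A recurrent class with transition matrix $P$ and occupancy distribution $\lambda$ defines the circulation $x_{ij}=\lambda_iP[i,j]$. Its average cost is at least $\mu\cdot x-\sigma\Gamma(x)$.

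Conversely, suppose $\mu\cdot x<\sigma\Gamma(x)$. The support of $x$ is a disjoint union of strongly connected graphs, and the inequality holds on one of them. At each of its nodes, use a nearly optimal rule with probabilities $x_{ij}/x_i$. This gives a recurrent class with occupancy proportional to $x_i$ and negative average cost.

The supremum is finite by integrability, and positive by Proposition 1 because some node has two outgoing arcs. Finally, a network and its reverse have the same circulations. ■

It thus suffices to compare the two savings of a single circulation.

**Proposition 3.** *Fix $G$, the noise distributions, and $K>0$.*

*(i) If $\Gamma(x)\le K\Gamma_{\rm rev}(x)$ for all circulations, then $\sigma^*_{\rm rev}\le K\sigma^*$ for all $\mu>0$.*

*(ii) If $\Gamma(x)>K\Gamma_{\rm rev}(x)$ for some circulation that is positive on every arc, then $\sigma^*_{\rm rev}>K\sigma^*$ for some positive integer vector $\mu$.*

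*Proof.* Part (i) follows from Proposition 2. For (ii), let $\nu$ be a supergradient of $\Gamma_{\rm rev}$ at the interior point $x$ of $\mathbb R^A_+$. By homogeneity, $\Gamma_{\rm rev}(y)\le\nu\cdot y$ for all $y\ge0$, with equality at $x$. In particular $\nu\ge0$. Take a rational $\mu>\nu$ close enough to $\nu$ that $K\mu\cdot x<\Gamma(x)$. Then $\sigma^*_{\rm rev}\ge1>K\sigma^*$. Scaling $\mu$ to integers multiplies both thresholds by the same number. ■

If size is not a concern, we can go on to replace each arc $e$ by a path of $\mu_e$ arcs, each with mean 1 and the noise distribution of $e$. Neither threshold changes, so all means may be taken equal.

## 3 Reversing the network

Our upper bounds use the fact that the entropy of a circulation is the same in both directions:

$$H(x)=\sum_{(i,j)\in A}x_{ij}\ln\frac{x_i}{x_{ij}}=\sum_{(i,j)\in A}x_{ij}\ln\frac{x_j}{x_{ij}}. \tag{2}$$

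Both sums equal $\sum_ix_i\ln x_i-\sum_ex_e\ln x_e$, even when there are loops or parallel arcs.

### 3.1 Networks of a given size

Suppose all noise terms have one distribution $F$, with corresponding function $Q$. Let $R_m$ be the supremum of $\sigma^*_{\rm rev}/\sigma^*$ over all networks with at most $m$ arcs and all positive means. For $z\ge1$, define

$$\varphi(z)=zQ(1/z),\qquad \psi(z)=z\big[Q(1/z)+Q(1-1/z)\big].$$

Thus $-\varphi(z)$ is the mean of the lowest $1/z$ fraction of $F$, and $\psi(z)$ is the gap between the means of the highest and lowest such fractions.

As perspectives of concave functions, $\varphi$ and $\psi$ are concave. They are nondecreasing and vanish at 1, with $\varphi\le\psi$ and $\psi(2)=2\varphi(2)$. Since $Q(u)+Q(1-u)$ is concave and symmetric about $1/2$,

$$\psi(z)/z\text{ is at most }\varphi(2)\text{ for }z\ge1,\text{ and is nonincreasing for }z\ge2. \tag{3}$$

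Set

$$\tau_m=\min_{2\le b\le m}\frac{\varphi(b)}{\ln b},\qquad B_m=\sup_{z\ge1,\ 2\le a\le m}\ \frac{\psi(az)}{\psi(z)+\tau_m\ln a}. \tag{4}$$

By (3), $B_m$ is finite.

**Proposition 4.** *For every nonconstant, integrable, mean-zero distribution $F$ and every $m\ge12$,*

$$B_m/720\le R_m\le27B_m.$$

*Proof.* **Upper bound.** Write $B=B_m$ and $\tau=\tau_m$. Fix a circulation $x$. Discard the arcs and nodes without flow, and any component that is a single cycle, since these contribute to neither saving. Identity (2) is not enough by itself, because a cycle carrying a very large flow can make entropy and saving incomparable. We will contract such cycles and account for them separately.

*Step 1: Main and minor arcs.* At each node, call one entering arc of largest flow *main* and the others *minor*. Let $\delta_j$ be the minor flow into $j$, and let $\delta=\sum_j\delta_j$. A minor arc $e$ into $j$ has $x_j/x_e\ge2$. Proposition 1 gives $3\Gamma_{\rm rev}(x)\ge\sum_{\text{minor}}x_e\varphi(x_j/x_e)$, and hence

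$$\varphi(2)\delta\le3\Gamma_{\rm rev}(x),\qquad \tau\sum_{e=(i,j)\text{ minor}}x_e\ln\min\{m,x_j/x_e\}\le3\Gamma_{\rm rev}(x). \tag{5}$$

*Step 2: Heavy cycles.* The cycles formed by main arcs are node-disjoint. For such a cycle $C$, let $\omega_C$ be its smallest arc flow and let $\delta_C=\sum_{j\in C}\delta_j$. By conservation, $\delta_C$ is also the total flow on arcs that have their tail on $C$ but are not arcs of $C$. It is positive because $C$ is not a component. Following $C$ backward from $j$ to an arc of smallest flow shows that

$$\omega_C+\delta_j\le x_j\le\omega_C+\delta_C\qquad(j\in C).$$

Call $C$ *heavy* if $\omega_C\ge\delta_C$, and in that case put $z_C=1+\omega_C/\delta_C\ge2$. At a node $j\in C$ with $\delta_j>0$, Proposition 1 and the subadditivity of $Q$ bound the reverse saving below by

$$\tfrac13x_j\big[Q(\delta_j/x_j)+Q(1-\delta_j/x_j)\big]=\tfrac13\delta_j\psi(x_j/\delta_j)\ge\tfrac13\delta_j\psi(z_C).$$

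Therefore

$$\sum_{C\text{ heavy}}\delta_C\psi(z_C)\le3\Gamma_{\rm rev}(x). \tag{6}$$

*Step 3: Contraction.* Contract each heavy cycle to a node, deleting its own arcs and keeping all others. The result is a circulation. Let $\hat H$ be its entropy, and let $y_j$ be its flow through the image of node $j$. Then $y_j=\delta_C\le x_j$ on a heavy cycle $C$, and $y_j=x_j$ elsewhere.

We claim that $y_j\le2\delta$. This is clear on heavy cycles. From any other node, follow main arcs backward. Before any arc repeats, we meet an arc with flow at most $\delta$: either an arc leaving a heavy cycle, or the smallest arc of a cycle that is not heavy. Between that arc and $j$, minor arcs add at most $\delta$ more, which proves the claim.

Evaluate $\hat H$ by the second sum in (2). A surviving main arc has an uncontracted head $j$ and contributes $x_e\ln(x_j/x_e)\le\delta_j$. For a minor arc into $j$,

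$$y_j/x_e\le\min\{m,x_j/x_e\}\cdot\max\{1,2\delta/(mx_e)\}.$$

Since $\ln t\le t/2$, the last factor contributes at most $\delta/m$ per arc. Thus

$$\hat H\le2\delta+\sum_{e=(i,j)\text{ minor}}x_e\ln\min\{m,x_j/x_e\}. \tag{7}$$

Together with (5) and $\tau\ln2\le\varphi(2)$, this gives $\tau\hat H\le12\Gamma_{\rm rev}(x)$.

*Step 4: The forward saving.* Set aside one outgoing arc at each original node. On a heavy cycle take the cycle arc, and elsewhere take an arc of largest flow. Let $D$ consist of the remaining arcs. Proposition 1 and the subadditivity of $u\mapsto Q(1-u)$ give

$$S\big((x_e)_{e\in FS(i)}\big)\le\sum_{e\in D\cap FS(i)}x_e\psi(x_i/x_e). \tag{8}$$

We use two consequences of (3) and (4):

$$\psi(zt)\le B\big[(2+t/m)\psi(z)+\tau\ln t\big]\qquad(z\ge2,\ t\ge1), \tag{9}$$

$$\psi(t)\le B\big[(t/m)\varphi(2)+\tau\ln t\big]\qquad(t\ge2). \tag{10}$$

For $2\le t\le m$, both follow by taking $a=t$ in (4). For $t>m$, take $a=m$ and use $\psi(zt/m)\le(t/m)\psi(z)$ and $\psi(t/m)\le(t/m)\varphi(2)$, respectively. For $t<2$ in (9), take $a=2$ and use $\tau\ln2\le\psi(z)$.

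If $e\in D$ has its tail $i$ on a heavy cycle $C$, then $x_i\le z_C\delta_C$, and we apply (9) with $z=z_C$ and $t=\delta_C/x_e$. For every other $e\in D$, apply (10) with $t=x_i/x_e\ge2$, recalling that $x_i\le2\delta$. In both cases $t=y_i/x_e$, so the terms $x_e\ln t$ total at most $\hat H$ by the first sum in (2). As there are at most $m$ arcs,

$$\Gamma(x)\le B\Big[3\sum_{C\text{ heavy}}\delta_C\psi(z_C)+2\delta\varphi(2)+\tau\hat H\Big]\le B(9+6+12)\,\Gamma_{\rm rev}(x).$$

Proposition 3(i) gives $R_m\le27B$.

**Lower bound.** Let $n=\lfloor m/6\rfloor$. Take $z\ge1$ and, for now, integers $a,b\in[2,n]$.

A *splitter* is a directed cycle on nodes $r_1,\dots,r_a$ with one exit arc at each node. One unit of flow enters at $r_1$, and each exit carries $1/a$. The arc $(r_a,r_1)$ carries $z-1$ and is omitted if $z=1$. The flow through $r_k$ is $z-(k-1)/a$. By Proposition 1 and the concavity of $\psi$, the forward saving of the splitter is at least

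$$\frac1{3a}\sum_{k=1}^a\psi(az-k+1)\ge\frac{\psi(az)}{3a}\sum_{k=1}^a\frac{a-k}{a-1}=\frac{\psi(az)}6.$$

Only $r_1$ can have two entering arcs, so the reverse saving is at most $\psi(z)$.

Arrange scaled splitters in a complete $a$-ary tree with $h=\max\{1,\lfloor\log_ab\rfloor\}$ levels. The last exits end at $\ell=a^h$ leaves, where $\sqrt b\le\ell\le n$. Collect the leaves by an in-tree whose in-degrees lie between 2 and $b$ and whose depth is $\lceil\log_b\ell\rceil\le2h\ln a/\ln b$. Join its root to the first splitter. This gives a positive circulation $x$ on at most $6\ell\le m$ arcs.

At a node of the in-tree, the reverse saving per unit of flow is at most $bQ(1/b)=\varphi(b)$. Hence

$$\frac{\Gamma(x)}{\Gamma_{\rm rev}(x)}\ge\frac1{12}\cdot\frac{\psi(az)}{\psi(z)+(\varphi(b)/\ln b)\ln a}.$$

For real $a,b\in[2,m]$, use $a'=\min\{\lfloor a\rfloor,n\}\ge a/12$ and $b'=\min\{\lfloor b\rfloor,n\}\ge b/12$ instead. By (3), $\psi(a'z)\ge\psi(az)/12$. Also $\varphi(b')/\ln b'\le5\varphi(b)/\ln b$. Rounding thus loses a factor of at most 60, and Proposition 3(ii) gives $R_m\ge B_m/720$. ■

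Table 1 evaluates (4) for several distributions. For $z\le2$, the quotient in (4) is at most twice its value at $z=1$. For $z\ge2$, we have $\psi(az)=O(\psi(z)+\psi(a))$ in the first four rows and $\psi(az)=O(\psi(z)\psi(m))$ in the last two. In every row, $z=1$ therefore determines the order of $B_m$.

Table 1: Orders of growth for centered noise. Constants may depend on the distribution.

| Noise | $\varphi(z)$ | $\psi(z)$ | $R_m$ |
|---|---|---|---|
| Bounded, including finitely supported | $1$ | $1$ | $\ln m$ |
| Normal | $\sqrt{\ln z}$ | $\sqrt{\ln z}$ | $\sqrt{\ln m}$ |
| Exponential or gamma | $1$ | $\ln z$ | $\ln m$ |
| Laplace or logistic | $\ln z$ | $\ln z$ | $1$ |
| Lognormal, log-variance $s^2$ | $1$ | $e^{s\sqrt{2\ln z}}$ | $e^{s\sqrt{2\ln m}}$ |
| Pareto, index $\alpha>1$ | $1$ | $z^{1/\alpha}$ | $m^{1/\alpha}$ |

In general, *$R_m$ stays bounded if and only if $\varphi(z)$ and $\psi(z)$ both have order $\ln z$.* Sufficiency is immediate from (4). For necessity, take $z=1$ and either $a=2$ or $b=2$. Thus tails that are too light and tails that are too heavy both allow an arbitrarily large effect.

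### 3.2 Networks of a given degree

We now drop the limit on size and let each arc take its noise distribution from a family $\mathcal F$ of nonconstant, integrable, mean-zero distributions. For $2\le\Delta\le\infty$, let $R(\mathcal F,\Delta)$ be the supremum of $\sigma^*_{\rm rev}/\sigma^*$ over such instances with in-degrees and out-degrees at most $\Delta$. Define

$$T^-=\inf\frac{S(p)}{H(p)},\qquad T^+=\sup\frac{S(p)}{H(p)},$$

where $H(p)=-\sum_jp_j\ln p_j$. Both range over all finite $d$ with $2\le d\le\Delta$, all lists of $d$ distributions from $\mathcal F$, and all positive probability vectors $p$ of length $d$. These constants concern a single node.

For a given instance, let $M(t)$ be the matrix with entries $e^{-\mu_{ij}/t}$ on arcs and zeros elsewhere. Its spectral radius increases continuously and strictly with $t>0$, from 0 to a limit greater than 1. Let $\beta$ be the value of $t$ at which it equals 1. This is the critical scale of the logit model.

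**Proposition 5.** *Every instance in this class satisfies $\beta/T^+\le\sigma^*\le\beta/T^-$, and*

$$R(\mathcal F,\Delta)=T^+/T^-\in[1,\infty].$$

*The supremum is unchanged if the networks must be planar with all means equal.*

*Proof.* We first recall the standard variational formula for the spectral radius $\rho$ of $M=M(t)$. Let $r$ be a positive eigenvector, so that $P_{ij}=M_{ij}r_j/(\rho r_i)$ is a stochastic matrix. For a circulation with total arc flow 1, Gibbs' inequality gives

$$H(x)-\mu\cdot x/t-\ln\rho=\sum_{(i,j)}x_{ij}\ln\frac{x_iP_{ij}}{x_{ij}}\le0,$$

with equality for the stationary flow of $P$. Taking $t=\beta$ yields $1/\beta=\max_xH(x)/(\mu\cdot x)$. By (2), both $\Gamma(x)$ and $\Gamma_{\rm rev}(x)$ lie between $T^-H(x)$ and $T^+H(x)$. This proves the bounds on $\sigma^*$ and shows that $R(\mathcal F,\Delta)\le T^+/T^-$.

For the opposite inequality, we join two Tunstall trees [12] by overlapping intervals, as in the interval algorithm of Han and Hoshi [7]. Fix admissible vectors $p$ and $q$, each with its list of distributions, and let $\theta>0$ be small.

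Starting from $[0,1]$, repeatedly cut every interval longer than $\theta$ in the proportions $p$. The intervals form an out-tree. Give the arc to a $j$th child the $j$th distribution and a flow equal to the child's length. The leaves have lengths in $(\theta\min_jp_j,\theta]$, so these lengths have entropy $\ln(1/\theta)+O(1)$. By the chain rule, this entropy is $H(p)$ times the total length of the internal nodes. The forward saving of the tree is therefore

$$\frac{S(p)}{H(p)}\ln(1/\theta)+O(1). \tag{11}$$

Build a second tree from $q$, with arcs directed toward its root. Join each leaf of the first tree to each leaf of the second that overlaps it in positive length, with that length as the flow. Then join the second root to the first.

Each leaf has $O(1)$ joining arcs, uniformly in $\theta$. Replace any leaf with more than two by a path of $O(1)$ nodes with in-degree and out-degree at most two. Give all new arcs one fixed distribution from $\mathcal F$. Each unit of flow passes through $O(1)$ of these connecting nodes, so they add $O(1)$ to either saving. The network is planar because the joining arcs respect the order of the intervals.

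Nodes of the first tree have a single entering arc, and nodes of the second have a single leaving arc. Hence, as $\theta\to0$,

$$\frac{\Gamma(x)}{\Gamma_{\rm rev}(x)}\longrightarrow\frac{S(p)/H(p)}{S(q)/H(q)}.$$

Proposition 3(ii) and the remark after it complete the proof. ■

This settles how accurate a test can be if it ignores direction. Suppose a test returns an interval $[l,u]$ containing $\sigma^*$, and returns the same interval for the reversed network. Its worst-case ratio $u/l$ is then at least $T^+/T^-$. When this number is finite, the interval $[\beta/T^+,\beta/T^-]$ attains it, and this interval is the same in both directions because reversal only transposes $M(t)$.

We can also say when reversal has no effect. The last step of the proof is essentially Yellott's theorem [14].

**Proposition 6.** *For $\Delta\ge3$, $R(\mathcal F,\Delta)=1$ if and only if $\mathcal F$ consists of one distribution and $-\xi$ is Gumbel. For $\Delta=2$, it equals 1 if and only if $\mathcal F$ consists of one distribution and the difference of two independent draws is logistic.*

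*Proof.* By Proposition 5, the ratio is 1 exactly when $S=TH$ for one constant $T>0$ and all admissible lists. By (1), this is equivalent to $V(w)=T\ln\sum_je^{w_j/T}$, the classical formula for independent centered Gumbel variables $-\xi_j$ of scale $T$.

The function $V$ and the joint distribution of $(\xi_j-\xi_d)_{j<d}$ determine each other. In one direction use $\mathbb E\xi_d=0$, and in the other take the right derivative in $w_d$. So the ratio is 1 exactly when these differences are distributed as in the Gumbel case.

Let $f_0$ be the characteristic function of $\xi$ in that case. It is a gamma function times an exponential and has no zeros. For $d=2$, the condition reads $f_1(s)f_2(-s)=|f_0(s)|^2$ for all characteristic functions $f_1,f_2$ from $\mathcal F$. This says that $\mathcal F$ has a single member $f$, with a logistic difference.

For $d=3$, the continuous function $g=f/f_0$ must also satisfy $g(s)g(t)g(-s-t)=1$. It follows that $g(s+t)=g(s)g(t)$ and $|g|=1$. Hence $g(s)=e^{ics}$, and the zero means force $c=0$. Conversely, $f=f_0$ satisfies the condition for every $d$. ■

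In particular, every nonconstant finitely supported noise distribution gives a planar network, with in-degrees and out-degrees at most two and identically distributed costs, that is unbounded in exactly one direction.

For exponential noise, the choice at a node follows the exponomial model [2], and both constants can be computed.

**Proposition 7.** *If $\xi+1$ is standard exponential on every arc and $\Delta$ is finite, then $T^+=1$ and*

$$R(\mathcal F,\Delta)=\frac{\Delta\ln\Delta}{\Delta-1}.$$

*Proof.* Fix a positive vector $p$ of length $d$, with largest entry $\bar p$. Put

$$k(t)=\sum_j\min\{p_j,t\},\qquad v(t)=\int_t^{\bar p}\frac{ds}{k(s)}.$$

Let $J$ minimize $v(p_j)+\xi_j+1$, and write the minimum as $v(U)$. Since $k'(s)$ counts the entries larger than $s$, for $0<t\le\bar p$ we have

$$\mathbb P(U<t)=\exp\Big(-\sum_j\big(v(t)-v(p_j)\big)^+\Big)=\exp\Big(-\int_t^{\bar p}\frac{k'}k\Big)=k(t).$$

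The joint density of $J=j$ and $U=t$ is therefore $k(t)|v'(t)|=1$ for $t<p_j$, and zero otherwise. So $\mathbb P(J=j)=p_j$. The rule minimizes $v(p_J)+\xi_J$ pointwise, and hence is optimal among rules with these probabilities. Moreover,

$$\mathbb E[\xi_J+1]=\sum_j\int_0^{p_j}\big(v(t)-v(p_j)\big)dt=\int_0^1\frac{sk'(s)}{k(s)}ds=-\int_0^1\ln k(s)\,ds.$$

The function $\zeta(t)=k(t)/t$ is nonincreasing, from $d$ to 1, on $(0,1]$. The last display and a direct integration give

$$S(p)=\int_0^1\ln\zeta(t)\,dt,\qquad H(p)=\int_0^1\big(\zeta(t)-1\big)dt.$$

Thus $S\le H$. For $p=(1-u,u)$, both are asymptotic to $u\ln(1/u)$ as $u\to0$, so $T^+=1$.

Now let $\kappa_d=(d-1)/(d\ln d)$, and let $t(y)$ be the largest $t\le1$ with $\zeta(t)\ge y$. Then $y\,t(y)=k(t(y))$, and

$$S(p)-\kappa_dH(p)=\int_1^d\Big(\frac1y-\kappa_d\Big)t(y)\,dy=\int_1^d\Big(\frac1{y^2}-\frac{\kappa_d}y\Big)k(t(y))\,dy.$$

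In the last integral, the first factor integrates to zero and changes sign once, from positive to negative. The second factor is nonincreasing. The integral is therefore nonnegative, and it is zero for uniform $p$. Since $\kappa_d$ decreases with $d$, we obtain $T^-=\kappa_\Delta$. ■

For example, with exponential noise and at most four arcs entering and leaving each node, $\beta\le\sigma^*\le1.85\beta$ however large the network is.

### 3.3 Bounded costs

We return to a common distribution $F$ and sharpen the first row of Table 1, which covers the finitely supported costs of [4, 11]. Let $c=-\operatorname{ess\,inf}\xi>0$, and let $T^+$ refer to $\mathcal F=\{F\}$ and $\Delta=\infty$.

**Proposition 8.** *If $F$ has bounded support, then $T^+<\infty$ and $R_m=(T^+/c+o(1))\ln m$ as $m\to\infty$.*

*Proof.* Let $\bar\psi=\sup\psi<\infty$. As in (8), $S(p)\le\bar\psi(1-\max_jp_j)\le\bar\psi H(p)$, so $T^+$ is finite.

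For the lower bound, take the out-tree from Proposition 5 with $\theta=4/(m\min_jp_j)$. Join all its leaves to a new node, and join that node to the root. There are at most $m$ arcs. The reverse saving is at most $c$, and the forward saving is given by (11). Apply Proposition 3(ii) and take the supremum over $p$.

For the upper bound, fix $0<\varepsilon<c$ and let $\pi=\mathbb P(-\xi\ge c-\varepsilon)\in(0,1)$. Choose an integer $K$ such that the maximum of $K$ independent copies of $-\xi$ has mean at least $c-\varepsilon$. Call an entry of a probability vector $p$ *small* if it is at most $\pi/K$, and let $s$ be the sum of the small entries. We claim that $S(p)\ge(c-\varepsilon)s$.

If $s\le\pi$, nominate at most one small arc, choosing $j$ with probability $p_j/\pi$. Select it if $-\xi_j\ge c-\varepsilon$. In all other cases, select among the arcs that are not small, in proportion to $p$ and without regard to their noise. This rule has probabilities $p$ and the required saving.

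If $s>\pi$, the small entries divided by $s$ are at most $1/K$. They therefore form a mixture of uniform distributions on $K$-element sets, and the claim follows by concavity and superadditivity.

Now use the notation from the proof of Proposition 4. Let $\delta'$ be the flow on minor arcs $e=(i,j)$ with $x_e/x_j\le\pi/K$. The claim gives $\Gamma_{\rm rev}(x)\ge(c-\varepsilon)\delta'$, and (7) gives

$$\hat H\le\delta'\ln m+\big(2+\ln(K/\pi)\big)\delta.$$

By (8), the nodes on heavy cycles contribute at most $\bar\psi\delta$ to $\Gamma(x)$. The other nodes contribute at most $T^+\hat H$. Bounding $\delta$ by (5), we obtain

$$\Gamma(x)\le\Big(\frac{T^+\ln m}{c-\varepsilon}+O(1)\Big)\Gamma_{\rm rev}(x),$$

where the constant depends only on $F$ and $\varepsilon$. Apply Proposition 3(i), and let $m\to\infty$ and then $\varepsilon\to0$. ■

## 4 Conclusion

Unlike the existence of a negative cycle, unboundedness of an OSP instance depends on the direction of travel. For independent noise with a common distribution, this note determined the largest possible effect at each network size, within absolute constants, from the tail averages of that distribution. For finitely supported noise the effect grows logarithmically, so no criterion that treats a network and its reverse alike can locate the threshold within a constant factor. For a given maximum degree, the best possible factor is $T^+/T^-$, and the logit eigenvalue test attains it whenever it is finite.

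The constants in Proposition 4 have not been optimized, and we have not found the leading constant for normal noise. Another open question is which fixed graphs have equal thresholds in both directions for all means and every common noise distribution.

## Appendix A An example

Take the union of the cycles $(1,2,3,1)$, $(1,2,4,1)$, and $(1,5,6,1)$. Let each of its eight arcs independently cost $2-\sigma$ or $2+\sigma$ with equal probability. In either direction, a round trip from node 1 uses three arcs, so its expected cost is 6 less the saving.

In the given direction, the traveler saves $\sigma/2$ at node 2 by taking the cheaper arc. At node 1, it is best to take $(1,2)$ unless that arc is expensive and $(1,5)$ is cheap. The largest saving per round trip is

$$\frac12\cdot\frac{3\sigma}2+\frac14\cdot\sigma+\frac14\cdot\Big(-\frac\sigma2\Big)=\frac{7\sigma}8.$$

In the reversed network, the only choice is among three arcs at node 1, and it saves $3\sigma/4$. Hence $\sigma^*=48/7$ and $\sigma^*_{\rm rev}=8$.

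At $\sigma=7$, every arc costs $-5$ or $9$. The best round trip has expected cost $-1/8$ in the given network, which is unbounded, and $3/4$ in the reversed network, which is bounded.
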